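# How many tasks can share an expert? The exact capacity of decoupled mixture-of-experts transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nandakumar et al. (2026) store $K$ knowledge tasks in a mixture-of-experts transformer with one expert per task, where each expert processes the template and the subject in separate blocks. We ask *how many such experts are needed, and whether routing by task is the best way to use them*. For tasks with a common set of answers, we determine the capacity exactly. Whatever their width, $E$ experts store at most as many answer profiles as there are words of length $K$ with fewer than $E$ descents, and a one-layer transformer attains this number. On large random dictionaries with many possible answers, about $K/2$ experts are therefore necessary and sufficient, while task routing needs about $K$. For arbitrary answer sets, we characterize the worst-case number of experts by a decomposition into forests and show that task routing is within a factor of two of optimal. The proofs rest on a sharp counting theorem for coloured max-plus matrices.

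## 1 Introduction

A mixture-of-experts (MoE) layer sends each token to a few of its feedforward networks, so a model can hold much more knowledge than it consults on one input (Shazeer et al., 2017). Nandakumar et al. (2026) give a discrete account of how that knowledge can be divided. Their tasks consist of sentence templates and dictionaries of subject–object pairs. In their construction, attention separates the template from the subject, and the router sends each task to its own expert. Each expert is *decoupled*: one block of neurons sees only the template, and another sees only the subject.

Their theorem uses as many experts as tasks, while their experiments use fewer. Wider experts do not close this gap. No decoupled expert can record both that one person was born in Paris and died in Rome, and that another did the reverse. The router has to resolve such conflicts. This raises the question of **how many conflicting tasks a linear router can separate with a given number of experts**.

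**Our contributions.** We answer this question with no restriction on width, dimension or precision.

- We compute the exact capacity of $E$ decoupled experts. An optimal router cuts a subject's list of answers into nondecreasing runs and gives one run to each expert.
- For random dictionaries with $V$ possible answers, we prove a sharp threshold at $K(V-1)/(2V)$ experts. For task routing the threshold is $K$.
- For arbitrary answer sets, we show that if $E$ experts can handle all dictionaries, they can do so with all but $E-1$ tasks routed by task alone.
- We extend the exact count to deep stacks. For ordinary ReLU experts, we determine the number of experts up to a constant factor.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, Section 5 proves the main ones, and Section 6 evaluates the formulas. The Appendix contains the remaining proofs.

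## 2 Related work

### 2.1 Theoretical models for mixture-of-experts transformers

Jelassi et al. (2025) relate MoE memorization to the total number of parameters. Boix-Adserà and Rigollet (2025) separate architectures of equal active size by their number of expert combinations. Su et al. (2026) study routing regions through tropical geometry, and Wong et al. (2026) bound the rank that a router needs. The obstruction studied here is of another kind, since it persists when both the experts and the dimension are arbitrarily large.

### 2.2 Factual recall

Chughtai et al. (2024) observe that pretrained models recall facts partly by adding a subject contribution and a relation contribution to the logits. A single decoupled expert is an idealization of this mechanism. Nichani et al. (2025) analyze storage for relations with disjoint answer sets. Ravfogel et al. (2026) allow shared answers and use a ReLU network to select the requested attribute from the subject embedding. Their lower bound concerns multi-hop recall and counts bits. Ours concern single facts and allow arbitrary real weights.

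### 2.3 Counting label patterns

A family of words of length $K$ over $V$ letters with Daniely–Shalev-Shwartz dimension $d$ has at most $\sum_{i\le d}\binom Ki(V-1)^i$ members, and this is sharp (Hanneke et al., 2026). Montúfar et al. (2022) obtain the same expression for the regions of a maxout layer with $d$ inputs. These bounds become trivial when $d\ge K$, which in our setting already happens for one expert if $V>K$.

Theorem 4.1 below has three known special cases:

- With distinct colours, it is the region count for tropical hyperplane arrangements (Develin and Sturmfels, 2004; Postnikov, 2009).
- With two colours, it is the Sauer–Shelah bound for tropical halfspaces (compare Yoshida et al., 2021).
- For the matrix $A_{rj}=rj$, it gives the theorem that a cyclic word has the most subsequences of each length (Calabi and Hartnett, 1969; Hirschberg and Régnier, 2000).

Our extremal construction adapts that cyclic word, and our proof is modelled on the compression arguments of Alon (1983) and Frankl (1983). To our knowledge the general theorem is new.

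## 3 Preliminaries

### 3.1 Data model for knowledge

Following Nandakumar et al., a template is a string with a subject wildcard $\star_1$ and a later object wildcard $\star_2$. We fix one template for each task. Additional templates can only make storage harder.

**Definition 3.1 (Profiles).** There are tasks $r\in[K]$, subjects $s\in[N]$ and answers $\Omega=\{0,\dots,V-1\}$, where $V\ge2$. The dictionary of task $r$ gives each subject an object $o_r(s)\in\Omega$. The *profile* of $s$ is the word $(o_1(s),\dots,o_K(s))$. A *descent* of a word $o$ is an index $r$ with $o_r>o_{r+1}$.

**Definition 3.2 (Recall).** The query $(r,s)$ is template $r$ with $s$ in place of $\star_1$, cut off just before $\star_2$. A model *recalls* $(r,s)$ if $o_r(s)$ has the strictly largest logit. It *stores* $s$, and the profile of $s$, if it recalls $(r,s)$ for all $r$.

After scaling the output head, every recalled object has probability above $1-\epsilon$.

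### 3.2 Transformer models

**Definition 3.3 (Decoupled models).** A top-1 MoE transformer is *decoupled* if it has the following two properties.

- After attention, the state at the last position of the query $(r,s)$ is a pair $(u_r,w_s)$.
- Each expert has the form $\mathrm{FF}_e(u,w)=(f_e(u),g_e(w))$, for arbitrary functions $f_e$ and $g_e$.

The router and output head are affine, and router ties go to the smallest index. The model is *task-routed* if the chosen expert depends only on $r$.

Router scores and logits then have the form

$$\text{score of } e=c_{r,e}+d_{s,e},\qquad \text{logit of } o \text{ under } e=a_{r,e,o}+b_{s,e,o}.\tag{1}$$

Our impossibility results for decoupled models use only (1). Conversely, any four arrays $a,b,c,d$ can be realized with one-hot encodings of $r$ and $s$.

**Example.** Take the templates "$\star_1$ was born in $\star_2$" and "$\star_1$ died in $\star_2$", and a single expert. Put $\lambda_r=a_{r,\text{Paris}}-a_{r,\text{Rome}}$. The profile (Paris, Rome) forces $\lambda_1>\lambda_2$, and (Rome, Paris) forces $\lambda_1<\lambda_2$. The dense construction of Nandakumar et al. is also decoupled, so that wiring needs a hypothesis excluding such pairs.

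## 4 Theoretical results

### 4.1 Preliminaries: coloured max-plus matrices

Define
$$B(K,V,M)=\#\{x\in\Omega^K: x_1+\dots+x_K<M\}.$$

**Theorem 4.1 (Counting colour patterns).** *Let $A$ be a real $K\times M$ matrix whose entry $(r,j)$ has a colour $\chi_r(j)\in\Omega$. Call $o\in\Omega^K$ selected if there is $y\in\mathbb R^M$ such that, for every $r$, the function $j\mapsto A_{rj}+y_j$ has a unique maximizer $j_r$, and $\chi_r(j_r)=o_r$. Then at most $B(K,V,M)$ words are selected. The bound is attained for all $K$, $V$ and $M$.*

In the application, rows are tasks, columns are expert–answer pairs, and $y$ is the contribution of the subject.

### 4.2 Main results: how many experts are needed

Let $F_K(t)=\Pr[U_1+\dots+U_K\le t]$, where the $U_r$ are independent and uniform on $(0,1]$. For an integer $E$, a classical identity says that $F_K(E)$ is the fraction of permutations of $[K]$ with fewer than $E$ descents (Stanley, 1977).

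**Theorem 4.2 (Exact capacity).** *Let $1\le E\le K$, and consider decoupled models with $E$ experts.*

1. *The largest number of distinct profiles that one model can store is $B(K,V,EV)$. This is the number of words in $\Omega^K$ with fewer than $E$ descents.*
2. *Suppose the templates are $\star_1\,\rho_r\,\star_2$, with a dedicated token $\rho_r$ for each task. For any dictionaries, some one-layer model stores every subject whose profile has fewer than $E$ descents. It has one attention head, dimension $2K+E+3$ and $N$ ReLU neurons per expert.*
3. *Let the answers be independent with any common distribution $p$, and put $p_{\max}=\max_o p(o)$. The largest total probability of the profiles stored by one model lies between $F_K(E)$ and $F_K(E+(K-1)p_{\max})$.*
4. *A task-routed model stores at most a fraction $\left(\frac{V+1}{2V}\right)^{K-E}$ of all profiles.*

By part 1, storing *every* profile requires $EV>K(V-1)$, so it takes exactly
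$$K-\left\lfloor \frac{K-1}{V}\right\rfloor$$
experts. When $V\ge K$, one expert per task is thus optimal in the worst case. The next theorem shows that typical dictionaries need only half as many. By part 2, this saving fits within the dimension $6K$ and the width $N+3$ that Nandakumar et al. allow for these templates.

**Theorem 4.3 (Threshold for random dictionaries).** *Let the $KN$ objects be independent and uniform on $\Omega$, and put $\mu=\frac{V-1}{2V}$. For every $\eta\in(0,1)$ there are $C,\delta>0$, depending only on $\eta$, with the following properties. The model may depend on the dictionaries.*

1. *If $E\ge(\mu+\eta)K$, some decoupled model with $E$ experts recalls every fact, with probability at least $1-N\exp(-2\eta^2K)$.*
2. *Let $K\ge C$ and $N\ge CK^2V\ln(KV)$. With probability at least $1-\exp(-\delta N)$, every decoupled model with $E\le(\mu-\eta)K$ experts fails on at least $\delta KN$ facts. So does every task-routed decoupled model with $E\le(1-\eta)K$ experts.*

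Now give each task its own nonempty answer set $O_r\subseteq\Omega$. A model is *universal* if it stores every profile in $O_1\times\dots\times O_K$. Let $E^*$ be the least number of experts in a universal decoupled model, and let $E^{\rm task}$ be the least number in a task-routed one.

A *forest plan* assigns an expert $\varphi(r,o)$ to each pair $(r,o)$ with $o\in O_r$, subject to two conditions.

- **(F1)** For each expert, the pairs assigned to it form a forest between tasks and answers.
- **(F2)** The graph that joins $r$ to $e$ whenever $\varphi(r,o)=e$ for some $o$ is a forest.

A task is *split* if its pairs go to more than one expert.

**Theorem 4.4 (The cost of task routing).**

1. *$E^*$ is the least number of experts in a forest plan, and $E^{\rm task}$ is the least number in a forest plan with no split task.*
2. *Some universal model with $E^*$ experts routes all but at most $E^*-1$ tasks independently of the subject.*
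3. *$E^*\le E^{\rm task}\le2E^*-1$, and the upper bound is attained for every value of $E^*$.*

The number of experts is therefore governed by how the answer sets overlap. Disjoint answer sets need one expert. If every $O_r$ has two elements, then $E^{\rm task}$ is the arboricity of the multigraph with edges $O_r$.

### 4.3 Deeper and coupled experts

An expert has $m$ *mixed neurons* if its logits in (1) have the additional term
$$\sum_{i=1}^m \omega_{e,i,o}\,\mathrm{ReLU}(\alpha_{r,e,i}+\beta_{s,e,i}).$$
This includes every ordinary ReLU expert of width $m$ acting on $(u_r,w_s)$.

**Theorem 4.5 (Depth and mixed neurons).**

1. *A stack of decoupled MoE layers with $E_1,\dots,E_\ell$ experts, with no attention between them, stores at most $B(K,V,E_1\cdots E_\ell V)$ profiles. This is attained.*
2. *Consider one layer with $m\ge1$ mixed neurons per expert, where $V\ge m+2$. To store all of $\Omega^K$, more than $K/(30(m+2))$ experts are necessary and $\lceil K/m\rceil$ suffice.*

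## 5 Proofs of key results

### 5.1 Proof of Theorem 4.1

Let $\Gamma$ be either $\mathbb R$, or $\mathbb R^2$ with the lexicographic order. The second case is needed only for Theorem 4.4. For a coloured matrix $A\in\Gamma^{K\times M}$ and $y\in\Gamma^M$, put
$$h_r(y)=\max_j\,(A_{rj}+y_j).$$
Let $J_r(y)$ be the set of maximizers, and let $C_r(y)=\chi_r(J_r(y))$.

Adding the same constant to all coordinates of $y$ leaves $C_r(y)$ unchanged. If $y$ is the coordinatewise maximum of finitely many vectors $y^i$, then $h_r(y)=\max_i h_r(y^i)$, and
$$C_r(y)=\bigcup_{i:\ h_r(y^i)=h_r(y)}C_r(y^i).\tag{2}$$
Call $Y\subseteq\Gamma^M$ a *cone* if it is closed under these two operations. The main step replaces the demand for a particular colour by a demand for a large enough tie.

**Lemma 5.1 (Exchange).** *Let $Y$ be a cone and let $p_1,\dots,p_K$ be distributions on $\Omega$. Let $o_r\sim p_r$ and let $U_r$ be uniform on $(0,1]$, all independently. Then*
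$$\Pr\big[\exists y\in Y\ \forall r:\ o_r\in C_r(y)\big]=\Pr\big[\exists y\in Y\ \forall r:\ U_r\le p_r(C_r(y))\big].$$

*Proof.* Let $\mathcal E_i$ be the event that some $y\in Y$ satisfies $U_r\le p_r(C_r(y))$ for $r\le i$, and $o_r\in C_r(y)$ for $r>i$. It suffices to show that $\Pr[\mathcal E_{i-1}]=\Pr[\mathcal E_i]$ for each $i\in[K]$.

Condition on all $o_r$ and $U_r$ with $r\ne i$. The two events impose the same conditions on these rows. Let $Y'$ be the set of $y\in Y$ that meet them. Each condition is preserved when $C_r(y)$ grows, so $Y'$ is a cone by (2). If $Y'$ is empty, both events fail.

Otherwise put $Z=\bigcup_{y\in Y'}C_i(y)$. For each $z\in Z$, choose $y^z\in Y'$ with $z\in C_i(y^z)$, and add a constant so that $h_i(y^z)=0$. The coordinatewise maximum $y^*$ of these vectors lies in $Y'$, and (2) gives $C_i(y^*)=Z$.

Thus $\mathcal E_{i-1}$ holds exactly when $o_i\in Z$, and $\mathcal E_i$ holds exactly when $U_i\le p_i(Z)$. Both have conditional probability $p_i(Z)$. ∎

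Call a real matrix *generic* if its entries are linearly independent over $\mathbb Q$. Generic matrices are dense.

**Lemma 5.2 (Ties form a forest).** *If $A$ is generic, then for every $y$ the bipartite tie graph $\{(r,j):j\in J_r(y)\}$ is a forest.*

*Proof.* A cycle through rows $r_i$ and columns $j_i$ gives $A_{r_ij_i}-A_{r_ij_{i+1}}=y_{j_{i+1}}-y_{j_i}$. Summing around the cycle gives a nontrivial integer relation among distinct entries of $A$. ∎

**The upper bound.** For generic $A$, let $P(A)$ be the set of words $o$ for which some $y\in\mathbb R^M$ has $o_r\in C_r(y)$ for all $r$. Apply Lemma 5.1 with $Y=\mathbb R^M$ and uniform $p_r$.

The variables $x_r=\lceil VU_r\rceil-1$ are independent and uniform on $\Omega$. The condition $U_r\le|C_r(y)|/V$ is equivalent to $x_r\le|C_r(y)|-1$. The tie graph has at most $K+M-1$ edges, so the event on the right of Lemma 5.1 implies
$$\sum_r x_r\le\sum_r\big(|J_r(y)|-1\big)\le M-1.$$
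Hence
$$|P(A)|\le B(K,V,M).\tag{3}$$
For arbitrary $A$, fix one witness $y$ for each selected word. These finitely many strict inequalities survive a small perturbation of $A$ to a generic matrix, and (3) applies.

**Sharpness.** Index the columns by $0,\dots,M-1$, and take $A_{rj}=rj$ and $\chi_r(j)=j\bmod V$. For each $x$ counted by $B(K,V,M)$, Lemma A.1 makes $j_r=x_1+\dots+x_r$ the unique maximizer in every row $r$. The resulting colours determine $x$. ∎

### 5.2 Proof of Theorem 4.2

**Lemma 5.3 (Flattening).** *Consider a decoupled model with $E$ experts. There are vectors $y_s$ and a generic $K\times EV$ matrix, whose column $(e,o)$ has colour $o$, such that $o_r(s)\in C_r(y_s)$ whenever $(r,s)$ is recalled.*

*Proof.* Subtract $\varepsilon e$ from $c_{r,e}$, for a small $\varepsilon>0$. This makes every routing decision strict without changing it. Put
$$A_{r,(e,o)}=\Lambda c_{r,e}+a_{r,e,o},\qquad (y_s)_{(e,o)}=\Lambda d_{s,e}+b_{s,e,o}.$$
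There are finitely many queries. So for large $\Lambda$, each recalled query has a unique maximizing column, which consists of the chosen expert and the correct object. Now perturb $A$ to a generic matrix. ∎

**The count.** By Lemma 5.3 and (3), at most $B(K,V,EV)$ profiles are stored. The substitution $x_1=o_1$, $x_r=(o_r-o_{r-1})\bmod V$ is a bijection of $\Omega^K$. Writing $\operatorname{des}(o)$ for the number of descents, we have
$$x_1+\dots+x_K=V\operatorname{des}(o)+o_K.\tag{4}$$
This sum is below $EV$ exactly when $\operatorname{des}(o)<E$. Part 1 will therefore follow from part 2.

**Construction of the embedding and attention layers.** We use coordinates $\mathbb R\times\mathbb R\times\mathbb R^E\times\mathbb R^{2K+1}$, of which the first is the template block. Embed $\rho_r$ as $(r,0,0,0)$ and $s$ as $(0,s,d_s,0)$, with $d_s$ chosen below.

The attention head has $W_Q=W_K=0$, so it averages the two positions of the query. Its value map erases the first coordinate and doubles the others. After the residual connection, the last position holds $(r,s,d_s,0)$.

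**Construction of the router.** Expert $e\in\{0,\dots,E-1\}$ has score $er+d_{s,e}$, which is linear in the state. Suppose the profile of $s$ has fewer than $E$ descents. Let $e_r(s)$ be the number of descents of $(o_1(s),\dots,o_r(s))$. This is nondecreasing in $r$, so Lemma A.1 gives a vector $d_s$ that routes $(r,s)$ to $e_r(s)$ for every $r$. Each expert in use receives an interval of tasks on which $o_r(s)$ is nondecreasing.

**Construction of the output layer.** Number all tokens $0,\dots,n-1$, with $\Omega$ first. At the state $(r,s,d,z)$, token $o$ has logit
$$or+\sum_{i=0}^{2K}z_io^i.$$

**Construction of the experts.** Fix $s$ and an expert $e$ that receives a nonempty interval $I$ of tasks. Lemma A.1 gives $y\in\mathbb R^n$ such that $o_r(s)$ uniquely maximizes $or+y_o$ for every $r\in I$. Let $Z=\{o_r(s):r\in I\}$, and let $q$ be a polynomial of degree below $K$ that agrees with $y$ on $Z$. For large $\Lambda$, the polynomial
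$$q(o)-\Lambda\prod_{o'\in Z}(o-o')^2$$
equals $y_o$ on $Z$ and is at most $y_o$ at all other tokens. Its degree is at most $2K$. It therefore suffices for expert $e$ to write its coefficients into the last block.

Give the expert the neurons $\mathrm{ReLU}(s-j+1)$ for $j\in[N]$. Their activations on the $N$ subjects form a triangular matrix with unit diagonal, so the output weights can produce any prescribed vector for each subject. This proves parts 1 and 2.

**General distributions.** Write $o_r$ as a fixed nondecreasing function of $U_r$. Every descent of $o$ is then a descent of $(U_1,\dots,U_K)$, whose relative order is a uniform permutation. So part 2 gives probability at least $F_K(E)$.

For the upper bound, use Lemmas 5.3 and 5.1. The tie graph is a forest with $K$ rows, so $\sum_j(\deg j-1)\le K-1$, where the sum runs over columns of positive degree. Hence
$$\sum_r p(C_r(y))\le\sum_{(e,o)}p(o)\deg(e,o)\le E+(K-1)p_{\max}.$$
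The event on the right of Lemma 5.1 implies the same bound for $\sum_rU_r$. This proves part 3.

**Task routing.** By part 1 with $E=1$, an expert serving $k\ge1$ tasks realizes at most
$$\binom{V+k-1}{k}=V^k\prod_{i=2}^k\frac{V+i-1}{iV}\le V^k\Big(\frac{V+1}{2V}\Big)^{k-1}$$
profiles on those tasks. Multiplying over the experts in use proves part 4. ∎

### 5.3 Proof of Theorem 4.3

We use Hoeffding's inequality. For a sum of at most $n$ independent variables in $[0,1]$, a deviation from the mean of at least $t$ in a given direction has probability at most $\exp(-2t^2/n)$.

**Enough experts.** The variables $x_r/V$ in (4) are independent, lie in $[0,1]$ and have mean $\mu$. So a profile has at least $(\mu+\eta)K$ descents with probability at most $\exp(-2\eta^2K)$. Part 1 follows from Theorem 4.2 and a union bound over subjects.

**Too few experts.** By adding unused experts, we may take $E=\lfloor(\mu-\eta)K\rfloor$. Put $M=EV\le KV$. Choose $\gamma\in(0,\eta]$ so small that $t=\lfloor\gamma K\rfloor$ satisfies $\binom Kt\le\exp(\eta^2K/4)$ for all $K$. For generic $A$, let $G(A)$ be the set of words within Hamming distance $t$ of $P(A)$.

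A word in $G(A)$ agrees with a word of $P(A)$ on some set $S$ of $K-t$ rows. Fix $S$ and apply (3) to those rows. Since $\mu(K-t)\ge E+\eta K/2$, a uniform word has this property with probability at most
$$\Pr\Big[\sum_{r\in S}x_r/V<E\Big]\le\exp(-\eta^2K/2).$$
So $G(A)$ has probability at most $\exp(-\eta^2K/4)$. It contains the profiles of at least half the subjects with probability at most $2^N\exp(-\eta^2KN/8)$.

By Lemma A.3, there are at most $\exp(2K^3V\ln(KV))\le\exp(2KN/C)$ different sets $G(A)$. Take $C\ge32/\eta^2$. Then, with probability at least $1-\exp(-N)$, each of these sets misses the profiles of more than half the subjects.

Now take any model, and let $A$ be its matrix from Lemma 5.3. A subject with at most $t$ failed queries has its profile in $G(A)$: replace each failed answer by an element of $C_r(y_s)$. Hence the model fails on more than $\gamma KN/2$ facts.

**Task routing.** Suppose tasks $r$ and $r'$ share the expert $e$. Order $\Omega$ by increasing $a_{r,e,o}-a_{r',e,o}$, breaking ties arbitrarily. As in the Example, if $o_r(s)$ strictly precedes $o_{r'}(s)$, then one of the two facts is not recalled.

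For a fixed pair and a fixed order, this happens independently for each subject, with probability $\mu\ge1/4$. So it happens for at least $N/8$ subjects, except with probability $\exp(-N/32)$. For large $C$, there are at most $K^2V!\le\exp(N/64)$ choices of pair and order, so we may take a union bound over them.

A task-routed model has at least $(K-E)/2\ge\eta K/2$ disjoint pairs of tasks that share an expert. It therefore fails on at least $\eta KN/16$ facts. Taking $\delta$ small completes the proof. ∎

### 5.4 Proof of Theorem 4.4

**From a model to a plan.** Take a universal model. Make its routing decisions strict as in Lemma 5.3. Then perturb it so that the matrix $(c_{r,e})$ and each matrix $(a_{r,e,o})_{r,o}$ are generic.

Work in $\Gamma=\mathbb R^2$. Put $A_{r,(e,o)}=(c_{r,e},a_{r,e,o})$, and give this entry the colour $o$. Let $Y$ consist of all vectors of the form $y_{(e,o)}=(d_e,b_{e,o})$. This is a cone, because the first coordinate of a lexicographic maximum is the maximum of the first coordinates. Moreover, $(e,o)\in J_r(y)$ exactly when $e$ maximizes $c_{r,e}+d_e$ and $o$ maximizes $a_{r,e,o}+b_{e,o}$.

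Apply Lemma 5.1 with $p_r$ uniform on $O_r$. The left side equals $1$ by universality. With positive probability, every $U_r$ exceeds $1-1/V$. So a single $y\in Y$ satisfies $p_r(C_r(y))>1-1/V$ for all $r$, and this forces $O_r\subseteq C_r(y)$.

For each $o\in O_r$, choose $\varphi(r,o)=e$ with $(e,o)\in J_r(y)$. The graphs in (F1) and (F2) are then subgraphs of tie graphs of generic matrices. They are forests by Lemma 5.2.

For a task-routed model, apply this argument separately to each expert and its tasks. The resulting plan has no split task.

**From a plan to a model.** Let $c$ be the matrix that Lemma A.2 associates with the forest in (F2). For each $e$, let $(a_{r,e,o})_{r,o}$ be the matrix associated with its forest in (F1).

Consider a subject $s$ with profile $o$. Lemma A.2 gives a vector $d_s$ that routes each task $r$ to $\varphi(r,o_r)$. Applied to expert $e$ and the tasks routed to it, the lemma gives a vector $b_{s,e}$ that makes each $o_r$ the unique maximizer. The model is therefore universal, and an unsplit task always goes to the same expert. This proves part 1.

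**Counting split tasks.** The forest in (F2) has at most $K+E-1$ edges, and every task has degree at least one. So at most $E-1$ tasks are split, which proves part 2. Moving each split task to a new expert of its own gives $E^{\rm task}\le2E^*-1$.

For equality, take $K=2E-1$ tasks with the same two answers. Theorem 4.2 gives $E^*=E$. Any two of these tasks form a 4-cycle with the answers, so $E^{\rm task}=2E-1$. ∎

## 6 Numerical values

The table evaluates Theorem 4.2 for $K=20$ tasks in the limit $V\to\infty$. Each entry is a fraction of all profiles.

| Experts $E$ | 7 | 10 | 13 | 15 | 20 |
|---|---|---|---|---|---|
| Optimal routing, $F_{20}(E)$ | 0.0097 | 0.5 | 0.9903 | 0.99997 | 1 |
| Task routing, at most | 1/8192 | 1/1024 | 1/128 | 1/32 | 1 |

With 13 experts, an optimal router stores 99% of all profiles, while every task router stores less than 1%.

## 7 Conclusion

The capacity of a decoupled MoE transformer is an exact descent count. When the tasks share at least $K$ answers, one expert per task is necessary in the worst case. On typical dictionaries, a router that also reads the subject needs about half as many, and no linear router does better. For every system of answer sets, routing by task costs less than a factor of two in the worst-case number of experts.

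## 8 Limitations

### 8.1 Architecture

The exact results assume that attention separates template from subject, that the experts are decoupled, and that routing is top-1. For ordinary ReLU experts, Theorem 4.5 gives only the order of magnitude. We do not treat attention that mixes the two kinds of information, or softmax-weighted combinations of experts.

### 8.2 Data and training

We study the prediction of the object when all tasks share their subjects. Theorem 4.3 needs many subjects, and we have not optimized that requirement. The results concern expressiveness. We ran no experiments and make no claim that training finds the optimal router.

## A Appendix: Proofs

### A.1 Lemmas

**Lemma A.1 (Monotone choices).** *Let $I$ be a finite interval of integers, and let $f:I\to\{0,\dots,n-1\}$ be nondecreasing. There is $y\in\mathbb R^n$ such that $f(r)$ uniquely maximizes $j\mapsto rj+y_j$ for every $r\in I$.*

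*Proof.* For $1\le j<n$, choose a non-integer $t_j$ such that, for $r\in I$, we have $f(r)\ge j$ exactly when $r>t_j$. Put $y_j=-(t_1+\dots+t_j)$. Passing from $j-1$ to $j$ changes the objective by $r-t_j$. This is positive for $j\le f(r)$ and negative for $j>f(r)$. ∎

**Lemma A.2 (Choices in a forest).** *Given a forest between rows and $n$ columns, put $A_{rj}=0$ on its edges and $A_{rj}=-2n$ elsewhere. Suppose each row in some set chooses a neighbouring column $j_r$. Then some $y$ makes $j_r$ the unique maximizer of $A_{rj}+y_j$ in all these rows.*

*Proof.* Delete the other rows, and contract each edge $(r,j_r)$. This leaves a forest on the columns, with an edge from $j_r$ to each other neighbour $j$ of $r$. As there are no cycles, we can solve $y_{j_r}=y_j+1$ on all these edges, with $y=0$ at one vertex of each component. All coordinates then satisfy $|y_j|<n$. So in row $r$, the column $j_r$ beats both the other neighbours and the non-neighbours. ∎

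We also use the standard fact that $H$ hyperplanes cut $\mathbb R^D$ into at most $\sum_{i\le D}\binom Hi$ open cells (Buck, 1943). This number is at most
$$\binom{H+D}{D}\le\min\big\{(H+1)^D,\ (3(1+H/D))^D\big\}.\tag{5}$$

**Lemma A.3.** *For a fixed colouring, $P(A)$ takes at most $M^{2K^2M}$ values as $A$ ranges over generic $K\times M$ matrices.*

*Proof.* The columns $j_1,\dots,j_K$ are simultaneously maximal for some $y$ exactly when the system
$$y_j-y_{j_r}\le A_{rj_r}-A_{rj}\qquad\text{for all } r,j$$
is feasible. A system of difference constraints is feasible exactly when no simple cycle has negative weight. Here a simple cycle uses each row at most once, so its weight is a difference of two of the $M^K$ sums $\sum_rA_{r,i_r}$.

Thus $P(A)$ is determined by the order of these sums, which are distinct for generic $A$. Comparing them defines fewer than $M^{2K}$ hyperplanes in $\mathbb R^{KM}$, and (5) gives the bound. ∎

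### A.2 Proof of Theorem 4.5

**Upper bound for deep stacks.** Once the experts $e_1,\dots,e_{i-1}$ are fixed, the input to layer $i$ is again a function of $r$ paired with a function of $s$. So the scores in layer $i$, and the final logits, are additive as in (1), with terms indexed by the path.

Make the routing strict, and use columns $(e_1,\dots,e_\ell,o)$. Give each column its logit plus the sum over $i$ of $\Lambda^{\ell+1-i}$ times its score in layer $i$. For a recalled query, compare the actual path and object with any other column. For large $\Lambda$, the first position where they differ decides the comparison in favour of the actual one. Theorem 4.1 now applies with $M=E_1\cdots E_\ell V$.

**Construction for deep stacks.** Suppose the profile of $s$ has fewer than $E_1\cdots E_\ell$ descents. Write $e_r(s)$ in mixed radix $(E_1,\dots,E_\ell)$, most significant digit first. The tasks that share the first $i-1$ digits form an interval on which the $i$-th digit is nondecreasing. Lemma A.1 gives router offsets that select this digit in layer $i$.

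These offsets depend only on $s$ and the earlier digits. So each expert can record its own digit in the subject block and write the next offsets there. The last expert writes the polynomial coefficients from Section 5.2. By (4), the bound is attained.

**Lower bound with mixed neurons.** Put $v=m+2$ and $\kappa=K/E$. We count the stored profiles that use only the first $v$ answers, fixing activation patterns first as in Bartlett et al. (1998). As before, we may assume the routing is strict.

- By Theorem 4.1 with distinct colours, the $K$ queries of a subject can be routed in at most $\binom{K+E-1}{K}\le(3(1+\kappa))^E$ ways.
- Fix a routing that sends $K_e$ tasks to expert $e$. As $\beta_{s,e,i}$ varies, a mixed neuron has at most $K_e+1$ activation patterns. By the AM–GM inequality, there are at most $(1+\kappa)^{Em}$ joint patterns.
- Fix these patterns too. The logits of the $v$ answers are now affine in the $D=E(v+m)$ numbers $b_{s,e,o}$ and $\beta_{s,e,i}$. Their comparisons define at most $Kv^2$ hyperplanes. For each stored profile, the set where these affine functions strictly select it is open and nonempty, so it contains a cell. By (5), there are at most $(3(1+\kappa v))^D$ such profiles.

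Since $1+m+(v+m)\le3v$, storing every profile requires
$$v^K\le\big(3(1+\kappa v)\big)^{3Ev}.$$
Put $t=K/(Ev)$. If $t\ge1$, then $3(1+\kappa v)=3(1+tv^2)\le4tv^2$, and taking logarithms gives $t\le6+3\log_2(4t)$. This fails for $t\ge30$. Hence $E>K/(30(m+2))$.

**Construction with mixed neurons.** We use a scalar version of the selector of Ravfogel et al. (2026). Route by task, giving each expert at most $m$ tasks and one neuron for each. The neuron for task $r$ has $\beta=o_r(s)$, with $\alpha=0$ on task $r$ and $\alpha=-V$ on the other tasks. On the query $(r,s)$, the activations sum to $h=o_r(s)$. The logits $oh-o^2/2$ are uniquely maximized at $o=h$. ∎
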